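\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\Rea}{\mathbb{R}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof#1.}\ }
\newcommand{\fin}{\hfill$\Box$\medskip}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Remark}[Proposition]{Remark}
\newtheorem{Example}{Example}[section]

\begin{document}
\title{\sc Simultaneous box-constrained $L_\infty$-approximation of several distribution functions, with applications to robust testing of similarity.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several populations can be called similar if they become equal once a prescribed fraction of each is discarded. Departure from this model is measured by the least Kolmogorov diameter of a family of trimmings. Del Barrio, Inouzhe and Matr\'an solved this variational problem for two laws on the line, only one of which is trimmed. We solve it for any finite number of arbitrary laws on the line, each trimmed at its own level, and for arbitrarily weighted uniform distances. We give the minimal value and the largest and smallest minimizers explicitly, and show that for two laws the minimizers can be chosen nested in the trimming level. The formula yields stability, directional differentiability and a Central Limit Theorem. When the trimming levels are larger than necessary, $n$ times the empirical distance converges almost surely to a positive constant, which we compute for two samples of equal size. In $\Rea^d$ the functional is H\"older continuous with sharp exponent $1/d$, but a dual formula shows that the Central Limit Theorem still holds.
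\end{abstract}

\noindent{\it A.M.S. classification:} {\sc Primary:} 41A29. {\sc Secondary:} 49J30, 62G35, 62G20.

\section{Introduction.}

Two real populations are hardly ever identical, so a classical homogeneity test mostly reports whether the samples were large enough to notice the difference. Hodges and Lehmann \cite{HL} argued that a null hypothesis should be wide enough to contain the departures that do not matter. Huber's contamination neighbourhoods \cite{Huber} widen it in an interpretable way: $\mathcal V_\alpha(P_0)$ consists of the mixtures $(1-\alpha)P_0+\alpha Q$, with $Q$ an arbitrary probability. The reverse operation is trimming. For $\alpha\in[0,1)$ let
$$R_\alpha(P)=\{\tilde P \mbox{ a probability}:\ (1-\alpha)\tilde P\le P\}.$$
Then $P\in\mathcal V_\alpha(P_0)$ exactly when $P_0\in R_\alpha(P)$.

Del Barrio, Inouzhe and Matr\'an \cite{BIM,BIM2} based a test of fit to $\mathcal V_\alpha(P_0)$ on the distance from $P_0$ to $R_\alpha(P)$ in the Kolmogorov metric $d_K$, the uniform distance between distribution functions (d.f.'s). The main theorem of \cite{BIM} (Theorems 2.5 and 3.3 there) builds an optimal trimming from two Pasch--Hausdorff envelopes. With $L=1/(1-\alpha)$ and $\mu=P_0-LP$, the minimal value that it gives can be written as
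\begin{equation}\label{old}
d_K(P_0,R_\alpha(P))=\max\Big\{\sup_x\mu(-\infty,x],\ \sup_x\mu(x,\infty),\ \tfrac12\sup_{y<x}\mu(y,x]\Big\}.
\end{equation}
From this theorem they obtain an algorithm and, under nondegeneracy conditions, directional differentiability and a Central Limit Theorem.

That setting requires an uncontaminated reference law. When populations are compared with each other there is usually none, and the natural hypothesis is that of a common unknown core:
\begin{equation}\label{null}
P_i\in\mathcal V_{\alpha_i}(P_0),\quad i=1,\dots,k,\quad\mbox{for some probability }P_0 .
\end{equation}
Equivalently, the sets $R_{\alpha_i}(P_i)$ have a common element. For $k=2$ and a common level $\alpha$ this is the similarity model of \'Alvarez-Esteban et al.\ \cite{Sim}, and it says that the total variation distance $d_{TV}(P_1,P_2)$ is at most $\alpha$. Two-sided trimming was studied there in Wasserstein distance; see \cite{Nietert} for the corresponding duality. Inouzhe \cite{Ino} has recently treated it with kernel distances. His statistic is the value of a quadratic program, and he obtains tests valid at every sample size. For the Kolmogorov distance, the work that we know of, including the application in \cite{Ban}, trims one law against a reference.

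This paper studies the functional that corresponds to (\ref{null}),
\begin{equation}\label{D}
D=\inf\Big\{\max_{i,j}d_K(\tilde P_i,\tilde P_j):\ \tilde P_i\in R_{\alpha_i}(P_i),\ i=1,\dots,k\Big\}.
\end{equation}
Our main result, Theorem \ref{main}, solves (\ref{D}) and all its weighted versions on the line, with no assumption on the laws. Formula (\ref{old}) is the unweighted case $k=2$, $\alpha_1=0$. For two laws trimmed at the same level the theorem gives
\begin{equation}\label{two}
(1-\alpha)\,d_K(R_\alpha(P_1),R_\alpha(P_2))=\sup_A\frac{(P_1(A)-P_2(A)-\alpha)^+}{|\partial A|},
\end{equation}
where $A$ ranges over finite unions of intervals and $|\partial A|$ is the number of boundary points. In contrast with (\ref{old}), no bounded number of intervals suffices. Nor does the problem for $k$ laws reduce to the problems for pairs.

The solution has several statistical consequences. It gives a Central Limit Theorem without nondegeneracy conditions, and shows that the classical Kolmogorov quantiles calibrate the two-sample test uniformly over the laws and the levels. It also determines what happens when more is trimmed than (\ref{null}) requires. For one sample, the bound $o_P((\log n)^\nu/n)$, $\nu>1$, is known in that regime (\cite{Rates}; see Theorem 3.2 in \cite{BIM2}). We prove that when all samples are trimmed the exact order is $1/n$, and we identify the constant. The Central Limit Theorem also extends to $\Rea^d$, although Lipschitz stability fails there.

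The tools are classical. Our envelopes combine McShane's extension formula \cite{McS} with the shortest path criterion for systems of difference inequalities \cite{Rock}. For two laws, the penalization of boundary points in (\ref{two}) is related to truncated variation \cite{Loch} and to taut strings \cite{DK}. In $\Rea^d$ we use the Rockafellar--Uryasev representation of a trimmed mean \cite{RU}, as \cite{Ino} does for kernels.

Section \ref{sec2} states the solution of the variational problem and gives examples. Section \ref{sec3} contains the proofs, an algorithm and stability bounds. Section \ref{sec4} deals with $\Rea^d$. Differentiability and the Central Limit Theorems are in Section \ref{sec5}, and the $1/n$ law is in Section \ref{sec6}.

\section{Several sets of trimmings in the $L_\infty$ setting}\label{sec2}

Fix $k\ge2$, probabilities $P_1,\dots,P_k$ on $\Rea$ with d.f.'s $F_1,\dots,F_k$, and levels $\alpha_i\in[0,1)$. Put $L_i=1/(1-\alpha_i)$. We identify a probability with its d.f., which takes the values $0$ and $1$ at $-\infty$ and $\infty$, and write $\|\cdot\|$ for the uniform norm. For $x,y\in[-\infty,\infty]$, the interval $(y,x]$ is understood as a subset of $\Rea$, and it is empty if $x\le y$.

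Given arbitrary weight functions $w_{ij}:\Rea\to(0,\infty]$, $i\ne j$, consider
\begin{equation}\label{Dw}
D_w=\inf\Big\{\max_{i\ne j}\,\sup_{x\in\Rea}\frac{(H_j(x)-H_i(x))^+}{w_{ij}(x)}:\ H_i\in R_{\alpha_i}(P_i),\ i=1,\dots,k\Big\}.
\end{equation}
The choice $w\equiv1$ gives $D$. Other choices emphasize the tails, compare only some of the pairs, or make the comparison one-sided.

A \emph{route} is a sequence $\gamma=(i_0,x_1,i_1,\dots,x_m,i_m)$, with $m\ge0$, \emph{labels} $i_r\in\{1,\dots,k\}$ such that $i_r\ne i_{r-1}$, and \emph{switches} $x_r\in\Rea$. It is \emph{ordered} if $x_1\le\dots\le x_m$. Its mass from $y$ to $x$ is
$$M_\gamma(y,x)=\sum_{r=0}^m L_{i_r}P_{i_r}(x_r,x_{r+1}],\qquad x_0=y,\quad x_{m+1}=x,$$
and we abbreviate $M_\gamma=M_\gamma(-\infty,\infty)$. For a family $c$ of functions $c_{ij}:\Rea\to[0,\infty]$, let $c(\gamma)=\sum_{r=1}^m c_{i_{r-1}i_r}(x_r)$ and define the \emph{envelopes}
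\begin{align*}
U_i^c(x)&=1\wedge\inf_{\gamma:\,i_m=i}\big\{M_\gamma(-\infty,x)+c(\gamma)\big\},\\
V_i^c(x)&=0\vee\sup_{\gamma:\,i_0=i}\big\{1-M_\gamma(x,\infty)-c(\gamma)\big\}.
\end{align*}
In products $\varepsilon w_{ij}(x)$ we use the convention $0\cdot\infty=\infty$.

\begin{Theorem}\label{main}
For arbitrary laws, levels and weights,
\begin{equation}\label{value}
D_w=\sup_{\gamma:\ m\ge1}\frac{(1-M_\gamma)^+}{w(\gamma)}.
\end{equation}
If $D_w<\infty$ and $c=D_w\,w$, then $(U_i^c)_i$ and $(V_i^c)_i$ are minimizers in (\ref{Dw}), and every minimizer $(H_i)_i$ satisfies
$$V_i^c\le H_i\le U_i^c,\qquad i=1,\dots,k.$$
If the weights do not depend on $x$, or if $k=2$, ordered routes suffice in (\ref{value}).
\end{Theorem}

Let $\mathcal A$ be the class of finite unions of intervals $(y,x]$, other than $\emptyset$ and $\Rea$.

\begin{Corollary}\label{cor2}
For two laws,
\begin{equation}\label{twogen}
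d_K(R_{\alpha_1}(P_1),R_{\alpha_2}(P_2))=\sup_{A\in\mathcal A}\frac{(1-L_1P_1(A^c)-L_2P_2(A))^+}{|\partial A|}.
\end{equation}
In particular (\ref{two}) holds. Both sides of (\ref{two}) equal $\min\{d_K(P_1,Q):d_{TV}(Q,P_2)\le\alpha\}$.
\end{Corollary}

If $\alpha_1=0$, the numerator in (\ref{twogen}) is $(P_1(A)-L_2P_2(A))^+$. It is subadditive over the components of $A$, while $|\partial A|$ is additive. Single intervals then suffice, and we recover (\ref{old}). If moreover $P_2$ is uniform on $[0,1]$, the routes with one switch contribute to $U_2^c(x)$ the term $D+\inf_{0\le y\le x}\{F_1(y)+L_2(x-y)\}$. This is a translate of the lower Pasch--Hausdorff envelope used in \cite{BIM}.

In practice one examines a range of trimming levels. It is then desirable that mass discarded at one level does not return at a higher one. This can be arranged without losing optimality, both for two-sided trimming and in the setting of \cite{BIM}.

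\begin{Theorem}\label{nested}
Let $k=2$ and let the levels be either $(\alpha,\alpha)$ or $(0,\alpha)$. There are minimizers $(\tilde P_1^\alpha,\tilde P_2^\alpha)$ in (\ref{D}), $0\le\alpha<1$, such that, as measures,
$$(1-\alpha)\tilde P_i^\alpha\le(1-\beta)\tilde P_i^\beta\qquad\mbox{whenever }\beta\le\alpha,\quad i=1,2.$$
\end{Theorem}

The proofs are given in Section \ref{sec3}. We first illustrate the formulas.

\begin{Example}[Gaussian laws.]\rm
Write $\tau=d_{TV}(P_1,P_2)$ and use the common level $\alpha$. For two normal laws with equal variances, $\tau$ is attained on a half-line, so $D=(\tau-\alpha)^+/(1-\alpha)$. For two normal laws with equal means, $\tau$ is attained on a set with two boundary points, while $d_K(P_1,P_2)=\tau/2$ by symmetry. Hence $D=(\tau-\alpha)^+/(2(1-\alpha))$.
\end{Example}

\begin{Example}[Long routes are needed.]\rm
Let $P_1$ and $P_2$ be uniform on $\bigcup_{j=1}^r(2j-2,2j-1]$ and on $\bigcup_{j=1}^r(2j-1,2j]$, and use a common level $\alpha\ge1/r$. We have $0\le F_1-F_2\le1/r$. So, if $A$ has $j$ finite right endpoints, then $P_1(A)-P_2(A)\le(j\wedge r)/r$ and $|\partial A|\ge2j-1$. Both bounds are attained together for $1\le j\le r$. The ratio $(j/r-\alpha)/(2j-1)$ increases strictly with $j$. Thus $D=1/(2r-1)$, and an optimal $A$ has $2r-1$ boundary points. Every single interval contributes $0$ to (\ref{two}).
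\end{Example}

\begin{Example}[Pairs do not suffice.]\rm
Let $P_i$ be uniform on $\{1,2,3\}\setminus\{i\}$ and $\alpha_i=1/2$, $i=1,2,3$. Any two of these laws have a common trimming, so routes with one switch contribute $0$ to (\ref{value}). The route with labels $1,2,3$ and switches $1,2$ has mass $0$. Hence $D=1/2$.
\end{Example}

\section{Best $L_\infty$-approximations under coupled box constraints}\label{sec3}

The starting point is that all the conditions which define a trimming, including monotonicity, are bounds on differences of values.

\begin{Lemma}\label{char}
A function $H:[-\infty,\infty]\to\Rea$ belongs to $R_{\alpha_i}(P_i)$ if and only if $H(-\infty)=0$, $H(\infty)=1$ and
\begin{equation}\label{diff}
H(x)-H(y)\le L_iP_i(y,x]\qquad\mbox{for all }x,y\in[-\infty,\infty].
\end{equation}
\end{Lemma}

\pf{} Necessity is clear. Conversely, (\ref{diff}) gives $0\le H(x)-H(y)\le L_i(F_i(x)-F_i(y))$ for $y\le x$. So $H$ is right continuous and has limits $0$ and $1$, and both $H$ and $L_iF_i-H$ are nondecreasing. They define a probability and a nonnegative measure whose sum is $L_iP_i$. \fin

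For functions $c_{ij}:\Rea\to[0,\infty]$, let $\mathcal H(c)$ be the set of families $(H_i)_i$ with $H_i\in R_{\alpha_i}(P_i)$ and $H_j-H_i\le c_{ij}$ on $\Rea$ for all $i\ne j$.

\begin{Theorem}\label{feas}
The set $\mathcal H(c)$ is nonempty if and only if
\begin{equation}\label{cond}
M_\gamma+c(\gamma)\ge1\qquad\mbox{for every route }\gamma.
\end{equation}
In that case $(U_i^c)_i$ and $(V_i^c)_i$ are its largest and smallest elements.
\end{Theorem}

\pf{} Let $(H_i)_i\in\mathcal H(c)$. Along a route, add the inequalities (\ref{diff}) for its intervals and the inequalities $H_{i_r}(x_r)-H_{i_{r-1}}(x_r)\le c_{i_{r-1}i_r}(x_r)$ for its switches. The sum telescopes to
$$H_{i_m}(x)-H_{i_0}(y)\le M_\gamma(y,x)+c(\gamma).$$
Taking $y=-\infty$ gives $H_i\le U_i^c$, taking $x=\infty$ gives $H_i\ge V_i^c$, and taking both gives (\ref{cond}).

Now assume (\ref{cond}), and put
$$u_i(x)=\inf_{i_m=i}\{M_\gamma(-\infty,x)+c(\gamma)\},\qquad v_i(x)=\inf_{i_0=i}\{M_\gamma(x,\infty)+c(\gamma)\}.$$
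The route with no switch shows that these nonnegative functions are finite and that $u_i(-\infty)=v_i(\infty)=0$. By (\ref{cond}), $u_i(\infty)\ge1$ and $v_i(-\infty)\ge1$. The inclusion $(a,b]\subset(a,z]\cup(z,b]$ holds whatever the order of $a,b,z$. Applied to the last or the first interval of a route, it gives
$$u_i(x)-u_i(y)\le L_iP_i(y,x],\qquad v_i(y)-v_i(x)\le L_iP_i(y,x]$$
for all $x,y$. Adding a switch from $i$ to $j$ at $x\in\Rea$, at the end or the beginning of a route, gives
$$u_j(x)-u_i(x)\le c_{ij}(x),\qquad v_i(x)-v_j(x)\le c_{ij}(x).$$
The four right-hand sides are nonnegative, so the inequalities persist when all the $u_i$ and $v_i$ are truncated at $1$. Since $U_i^c=1\wedge u_i$ and $V_i^c=1-(1\wedge v_i)$, Lemma \ref{char} shows that both envelopes belong to $\mathcal H(c)$. \fin

\begin{Lemma}\label{order}
Let $\gamma$ be a route.
\begin{itemize}
\item[(a)] For $y<x$ there is an ordered route $\gamma'$, with the same labels and with switches in $[y,x]$, such that $M_{\gamma'}(y,x)\le M_\gamma(y,x)$.
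\item[(b)] If $k=2$, there is an ordered route $\gamma'$ with $M_{\gamma'}\le M_\gamma$ and $c(\gamma')\le c(\gamma)$ for every $c$.
\end{itemize}
\end{Lemma}

\pf{} For (a), take $x'_r=x\wedge\max(y,x_1,\dots,x_r)$. Then $(x'_r,x'_{r+1}]\subset(x_r,x_{r+1}]$ for every $r$. For (b), suppose that $x_{r+1}<x_r$ for some $1\le r<m$. We have $i_{r-1}=i_{r+1}$ and $(x_{r-1},x_{r+2}]\subset(x_{r-1},x_r]\cup(x_{r+1},x_{r+2}]$. Deleting these two switches therefore increases neither $M_\gamma$ nor $c(\gamma)$. Repeat until the route is ordered. \fin

\pf{ of Theorem \ref{main}} A family of trimmings has objective at most $\varepsilon\in[0,\infty)$ in (\ref{Dw}) exactly when it belongs to $\mathcal H(\varepsilon w)$. Routes with $m=0$ have $M_\gamma=L_{i_0}\ge1$. So, by Theorem \ref{feas}, $\mathcal H(\varepsilon w)$ is nonempty exactly when $\varepsilon$ is at least the supremum in (\ref{value}). This proves (\ref{value}) and shows that the set of minimizers is $\mathcal H(D_ww)\neq\emptyset$. The remaining claims follow from Theorem \ref{feas} and Lemma \ref{order}. \fin

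\pf{ of Corollary \ref{cor2}} Given an ordered route, let $A$ be the union of its intervals with label $2$. Then $M_\gamma=L_1P_1(A^c)+L_2P_2(A)$ and $m\ge|\partial A|$. If $A$ is $\emptyset$ or $\Rea$, then $M_\gamma\ge1$. Every $A\in\mathcal A$ arises from a route with $m=|\partial A|$. This proves (\ref{twogen}), and hence (\ref{two}).

If $d_{TV}(Q,P_2)\le\alpha$, then
$$P_1(A)-P_2(A)-\alpha\le P_1(A)-Q(A)\le|\partial A|\,d_K(P_1,Q).$$
Conversely, take a minimizer $(\tilde P_1,\tilde P_2)$ and put $Q=P_1+(1-\alpha)(\tilde P_2-\tilde P_1)$. This is a probability with $d_K(P_1,Q)=(1-\alpha)D$. Both $Q$ and $P_2$ dominate $(1-\alpha)\tilde P_2$, so $d_{TV}(Q,P_2)\le\alpha$. \fin

The next proof needs tolerances that vary with $x$, although the statement has no weights.

\pf{ of Theorem \ref{nested}} Let $\varepsilon(\alpha)$ be $1-\alpha$ times the minimal value at level $\alpha$. By (\ref{twogen}), $\varepsilon$ is nonincreasing in both cases. Fix $\beta<\alpha$ and a minimizer at level $\alpha$. Put $\mu_i=(1-\alpha)\tilde P_i^\alpha$ and $G_i(x)=\mu_i(-\infty,x]$. Let $(\nu_1,\nu_2)$ be $(P_1,P_2)$ in the first case and $((1-\beta)P_1,P_2)$ in the second.

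The measures $(\nu_i-\mu_i)/(\alpha-\beta)$ are nonnegative and have mass at least one, so they can play the role of $L_iP_i$ in Theorem \ref{feas}. We use the tolerances
$$c_{ij}=\frac{\varepsilon(\beta)-G_j+G_i}{\alpha-\beta},$$
which are nonnegative because $\|G_1-G_2\|=\varepsilon(\alpha)\le\varepsilon(\beta)$. Along an ordered route the terms involving $\mu_i$ and $G_i$ telescope. The left side of (\ref{cond}) becomes
$$\frac1{\alpha-\beta}\Big(\sum_{r=0}^m\nu_{i_r}(x_r,x_{r+1}]+m\varepsilon(\beta)-(1-\alpha)\Big)\ge\frac{(1-\beta)-(1-\alpha)}{\alpha-\beta}=1,$$
by (\ref{cond}) for the original problem at level $\beta$. Lemma \ref{order}(b) extends this to all routes. Theorem \ref{feas} now provides probabilities $Q_i$ with $\mu_i+(\alpha-\beta)Q_i\le\nu_i$, and the d.f.'s of these two measures differ by at most $\varepsilon(\beta)$. Divided by $1-\beta$, they form a minimizer at level $\beta$ with the required nesting.

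Working down from the largest level proves the theorem for any finite set of levels. By Lemma \ref{char}, the set of minimizers at each level is compact for pointwise convergence of d.f.'s. The nesting conditions are inequalities between increments, so they are closed. Tychonoff's theorem gives a choice for all levels at once. \fin

\begin{Remark}\rm
Take a common level $\alpha$, $c_{i,i+1}=0$ and all other tolerances infinite. Theorem \ref{feas} and Lemma \ref{order}(a) show that stochastically ordered trimmings $H_1\ge\dots\ge H_k$ exist if and only if $\sum_{i<k}(F_{i+1}-F_i)(x_i)\le\alpha$ for all $x_1\le\dots\le x_{k-1}$. The case $k=2$ is due to \cite{Order}.
\end{Remark}

From now on $w\equiv1$.

\begin{Remark}[Computation.]\rm
Suppose that the $P_i$ are supported on $z_1<\dots<z_n$, and let $c\equiv\varepsilon$. By Lemma \ref{order}(a), the values $u_i^t=u_i(z_t)$ satisfy the recursion
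$$u_i^0=0,\qquad b_i^t=u_i^{t-1}+L_iP_i\{z_t\},\qquad u_i^t=b_i^t\wedge\big(\varepsilon+\min_jb_j^t\big).$$
We have $D\le\varepsilon$ exactly when $\min_iu_i^n\ge1$. One pass takes $O(kn)$ operations and also returns $U^c$. Bisection in $\varepsilon$ then locates $D$.
\end{Remark}

For an ordered route with $m\ge1$ and functions $J=(J_1,\dots,J_k)$, put
$$\langle J,\gamma\rangle=\frac1m\sum_{r=1}^m\big(L_{i_r}J_{i_r}(x_r)-L_{i_{r-1}}J_{i_{r-1}}(x_r)\big).$$
Summation by parts gives
\begin{equation}\label{affine}
\ell(\gamma):=\frac{1-M_\gamma}m=\frac{1-L_{i_m}}m+\langle F,\gamma\rangle .
\end{equation}
This yields stability of the value and of the extreme minimizers, which we denote by $U$ and $V$.

\begin{Proposition}\label{stab}
Let primes refer to d.f.'s $F'_1,\dots,F'_k$ with the same levels, and put $\delta=\max_iL_i\|F_i-F_i'\|$. Then
\begin{itemize}
\item[(a)] $|D-D'|\le\max_{i\ne j}\|L_i(F_i-F'_i)-L_j(F_j-F'_j)\|\le2\delta$.
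\item[(b)] If $D,D'>0$, then $\|U_i-U_i'\|$ and $\|V_i-V_i'\|$ are at most $5\delta/(D\wedge D')$.
\end{itemize}
\end{Proposition}

\pf{} Part (a) follows from (\ref{value}) and (\ref{affine}). Only routes with $mD<1$ matter in the definition of $U_i$. For such a route, passing from $F$ to $F'$ changes $M_\gamma(-\infty,x)+mD$ by at most $(2m+1)\delta+2m\delta\le5\delta/D$, because $D\le1$. Hence $U_i'\le U_i+5\delta/D$. Exchange $F$ and $F'$, and argue in the same way for $V_i$. \fin

\section{Best $L_\infty$-approximations by trimmings in $\Rea^d$}\label{sec4}

Let now $P_1,\dots,P_k$ be probabilities on $\Rea^d$. Write $O_x=\prod_{s=1}^d(-\infty,x_s]$, so that $d_K(P,Q)=\sup_x|P(O_x)-Q(O_x)|$, and write $Pf=\int f\,dP$. Let $\mathcal G$ be the convex hull of the $\Rea^k$-valued functions $(e_i-e_j)1_{O_x}$, where $e_1,\dots,e_k$ is the canonical basis. For $g\in\mathcal G$ and $t\in[-1,1]^k$ put
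$$\Lambda(g,t)=-\sum_{i=1}^k\big(t_i+L_iP_i(g_i-t_i)^+\big).$$

\begin{Theorem}\label{dual}
The infimum in (\ref{D}) is attained, and $D=\sup\{\Lambda(g,t):g\in\mathcal G,\ t\in[-1,1]^k\}$.
\end{Theorem}

\pf{} The densities of the trimmings of $P_i$ form the convex, weakly compact set $W_i=\{h\in L^2(P_i):0\le h\le L_i,\ P_ih=1\}$. The objective in (\ref{D}) is $\sup_{g\in\mathcal G}\{-\sum_iP_i(h_ig_i)\}$. It is weakly lower semicontinuous, so it attains its minimum. The expression in braces is bilinear and separately continuous, and Sion's minimax theorem \cite{Sion} gives
$$D=\sup_{g\in\mathcal G}\Big\{-\sum_i\max_{h\in W_i}P_i(hg_i)\Big\}.$$
For $h\in W_i$ and $t\in\Rea$ we have $P_i(hg_i)=t+P_i(h(g_i-t))\le t+L_iP_i(g_i-t)^+$. Choose $t\in[-1,1]$ with $P_i(g_i>t)\le1-\alpha_i\le P_i(g_i\ge t)$. Equality then holds if $h$ is $L_i$ on $\{g_i>t\}$, zero on $\{g_i<t\}$ and a suitable constant on $\{g_i=t\}$. So the inner maximum is $\min_{|t|\le1}\{t+L_iP_i(g_i-t)^+\}$. \fin

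Let $\mathcal F$ be the class of functions $(g-t)^+$, where $|t|\le1$ and $g=\sum_lb_l1_{O_{x_l}}$ is a finite sum with $\sum_l|b_l|\le1$. Theorem \ref{dual} implies
\begin{equation}\label{hinge}
|D-D'|\le\sum_iL_i\sup_{f\in\mathcal F}|P_if-P'_if|.
\end{equation}
The next result shows that no representation with the Lipschitz property of (\ref{affine}) exists for $d\ge2$, even when only one law is trimmed.

\begin{Theorem}\label{holder}
There is a constant $C_d$ such that $|D-D'|\le C_d\sum_iL_i\,d_K(P_i,P_i')^{1/d}$. The exponent cannot be increased, already for $k=2$, $\alpha_1=0$ and any fixed $\alpha_2=\alpha\in(0,1)$.
\end{Theorem}

\pf{} Let $\varepsilon=d_K(P,P')>0$, $f=(g-t)^+\in\mathcal F$ and $N\ge1$. Give the vertex $x_l$ the weight $|b_l|$. In each coordinate take the weighted quantiles of the vertices of orders $1/N,\dots,N/N$. The open gaps left by these points have weight at most $1/N$ each. Round every vertex up to the resulting grid, and call the new function $\hat g$. A term changes its value at $y$ only if, in some coordinate $s$, its vertex lies in the gap just below the first grid point $\ge y_s$. Hence $\|g-\hat g\|\le d/N$.

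The grid divides $\Rea^d$ into at most $(N+1)^{d-1}$ columns parallel to the first axis. On each column, $(\hat g-t)^+$ is a step function of the first coordinate, with variation at most $1$ and final value at most $1$. It is therefore a combination of indicators of boxes with total absolute weight at most $2$. On any box, $P$ and $P'$ differ by at most $2^d\varepsilon$. Thus
$$|Pf-P'f|\le 2d/N+2^{d+1}(N+1)^{d-1}\varepsilon .$$
Take $N=\lceil\varepsilon^{-1/d}\rceil$ and use (\ref{hinge}).

For sharpness, let $Q$ be uniform on $\{1,\dots,2N\}^d$. Let $Q_0$ be uniform on the points of this set whose coordinates are all even, and $Q_1$ on those whose coordinates have an odd sum. Put
$$P_1=\alpha2^{-d}Q_0+(1-\alpha2^{-d})\delta_0,\quad P_2=\alpha Q_1+(1-\alpha)\delta_0,\quad P_2'=\alpha Q+(1-\alpha)\delta_0 ,$$
and $P_1'=P_1$. Since $Q\ge2^{-d}Q_0$, we have $P_1\in R_\alpha(P_2')$ and $D'=0$. The measure $Q-Q_1$ has masses $(2N)^{-d}\prod_s(-1)^{y_s}$, so $d_K(P_2,P_2')\le(2N)^{-d}$. Finally, consider
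$$f(y)=1_{\{y_1>0\}}-\sum_{s=1}^d\sum_{j=1}^N1_{\{y_s=2j-1\}}.$$
It is nonpositive on the support of $P_2$, and $P_1f=\alpha2^{-d}$. So every $\tilde P\in R_\alpha(P_2)$ satisfies $\alpha2^{-d}\le P_1f-\tilde Pf\le(1+2dN)\,d_K(P_1,\tilde P)$. Hence $D\ge\alpha2^{-d}/(1+2dN)$, and we let $N\to\infty$. \fin

\section{Directional differentiability and Central Limit Theorems}\label{sec5}

We use the standard rule for differentiating a maximum; see \cite{Carcamo} for general versions.

\begin{Lemma}\label{danskin}
Let $\ell,z$ be continuous on a compact pseudometric space $T$, and let $T^*$ be the set of maximizers of $\ell$. If $r_n\to\infty$ and $z_n\to z$ uniformly on a dense set $T_0$, then
$$r_n\Big(\sup_{T_0}(\ell+z_n/r_n)-\max_T\ell\Big)\to\max_{T^*}z.$$
\end{Lemma}

\pf{} Up to $o(1)$, the left side is $\max_T\{r_n(\ell-\max\ell)+z\}$, which is at least $\max_{T^*}z$. If this maximum is attained at $t_n$, it is at most $z(t_n)$. Also $\ell(t_n)\to\max\ell$, so all cluster points of $(t_n)$ lie in $T^*$. \fin

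On the line, let $T_m$ be the compact set of ordered routes with $m$ switches, now allowed to lie in $[-\infty,\infty]$. Let $T=\{*\}\cup\bigcup_{m\ge1}T_m$, with $\ell$ as in (\ref{affine}) and $\ell(*)=\langle J,*\rangle=0$. Infinite switches are limits of finite ones, so $D=\sup_T\ell$. Put $T^*=\{\gamma\in T:\ell(\gamma)=D\}$.

\begin{Theorem}[Directional differentiability.]\label{deriv}
Let $F_1,\dots,F_k$ be continuous d.f.'s on $\Rea$. Let $r_n\to\infty$, and let $F_{i,n}$ be d.f.'s such that $r_n(F_{i,n}-F_i)\to J_i$ uniformly, with $J_i$ continuous. Then
$$r_n\big(D(F_{1,n},\dots,F_{k,n})-D(F_1,\dots,F_k)\big)\to\max_{\gamma\in T^*}\langle J,\gamma\rangle .$$
\end{Theorem}

\pf{} The $J_i$ tend to zero at $\pm\infty$. So for $\gamma\in T_m$,
$$m\langle J,\gamma\rangle=-\sum_{r=0}^mL_{i_r}\big(J_{i_r}(x_{r+1})-J_{i_r}(x_r)\big).$$
Approximate each $L_iJ_i$ uniformly within $\eta$ by a function of bounded variation. The intervals of $\gamma$ are disjoint, so $m|\langle J,\gamma\rangle|\le2\eta(m+1)+C_\eta$. Also $m|\ell(\gamma)|\le1+\sum_iL_i$. Both $\ell$ and $\langle J,\cdot\rangle$ therefore tend to zero uniformly on $T_m$ as $m\to\infty$. They are thus continuous on $T$, regarded as the one-point compactification of the disjoint union of the $T_m$. The functions $z_n=\langle r_n(F_{\cdot,n}-F),\cdot\rangle$ converge to $\langle J,\cdot\rangle$ uniformly on $T$. By (\ref{affine}), the perturbed value is $\sup_T(\ell+z_n/r_n)$, and Lemma \ref{danskin} applies. \fin

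From now on we have independent i.i.d.\ samples of sizes $n_i$ from the $P_i$, with empirical laws $\hat P_i$. We write $n=\sum_in_i$, and $\hat D$ for the value of (\ref{D}) at the $\hat P_i$. Except in Corollary \ref{calib}, we assume that $n_i/n\to\lambda_i>0$.

\begin{Theorem}\label{clt}
\begin{itemize}
\item[(a)] For continuous laws on the line, with independent Brownian bridges $B_i$,
$$\sqrt n(\hat D-D)\to\max_{\gamma\in T^*}\big\langle(\lambda_i^{-1/2}B_i\circ F_i)_i,\gamma\big\rangle\quad\mbox{in law.}$$
\item[(b)] For arbitrary laws on $\Rea^d$, let $\mathcal S$ be the set of maximizers of $\Lambda$ on the closure of $\mathcal G\times[-1,1]^k$ in $\prod_iL^2(P_i)\times\Rea^k$. With independent $P_i$-Brownian bridges $\mathbb G_i$,
$$\sqrt n(\hat D-D)\to\max_{(g,t)\in\mathcal S}\sum_iL_i\lambda_i^{-1/2}\,\mathbb G_i\big((g_i-t_i)^+\big)\quad\mbox{in law.}$$
\end{itemize}
\end{Theorem}

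\pf{} Part (a) follows from Donsker's theorem, Theorem \ref{deriv} and the extended continuous mapping theorem \cite[Theorem 1.11.1]{VW}.

For (b), the indicators of orthants form a Donsker class for every probability, and they are totally bounded in $L^2(\sum_iP_i)$. Convex hulls preserve total boundedness, so the closure in the statement is compact. The function $\Lambda$ is continuous on it. For uniformly bounded classes, symmetric convex hulls and Lipschitz transformations preserve the Donsker property \cite[Theorems 2.10.3 and 2.10.6]{VW}. Hence $\mathcal F$ is $P_i$-Donsker. The limit $\mathbb G_i$ has $L^2(P_i)$-uniformly continuous paths, which extend to the closure of $\mathcal F$. By Theorem \ref{dual},
$$\hat D=\sup_{\mathcal G\times[-1,1]^k}\Big\{\Lambda(g,t)-\sum_iL_i(\hat P_i-P_i)(g_i-t_i)^+\Big\}.$$
Apply Lemma \ref{danskin}, the extended continuous mapping theorem and the symmetry of the $\mathbb G_i$. \fin

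These limits depend on the unknown laws. For two samples on the line there is a calibration that does not. Let $D_\alpha$ and $\hat D_\alpha$ denote the values for the common level $\alpha$, and put $n_*=n_1n_2/n$.

\begin{Corollary}\label{calib}
Let $B$ be a Brownian bridge and $z>0$. Taking the supremum over all pairs of laws on $\Rea$,
$$\lim_{n_1,n_2\to\infty}\ \sup_{P_1,P_2}\Pr\Big(\sup_{0\le\alpha<1}(1-\alpha)\sqrt{n_*}\,|\hat D_\alpha-D_\alpha|>z\Big)=\Pr(\|B\|>z).$$
\end{Corollary}

\pf{} By Proposition \ref{stab}(a), the supremum over $\alpha$ is at most $\sqrt{n_*}\|(\hat F_1-F_1)-(\hat F_2-F_2)\|$. Generate the samples from uniform variables, and couple the two uniform empirical processes with independent bridges $B_1,B_2$. Up to an error that tends to zero in probability uniformly in $F_1,F_2$, the bound equals $\|X\|$, where
$$X=\sqrt\theta\,B_1\circ F_1-\sqrt{1-\theta}\,B_2\circ F_2,\qquad\theta=n_2/n.$$
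Let $Z$ be an independent standard normal variable. Comparing covariances shows that $X+\sqrt{\theta(1-\theta)}\,Z(F_1-F_2)$ has the law of $B\circ(\theta F_1+(1-\theta)F_2)$. Anderson's inequality \cite{And} says that translating a centred Gaussian vector cannot increase the probability of a symmetric convex set. Hence $\Pr(\|X\|>y)\le\Pr(\|B\|>y)$ for all $y$. Since $\|B\|$ has a continuous law, the upper bound follows. The lower bound is Smirnov's theorem, with $\alpha=0$ and $P_1=P_2$ continuous. \fin

Thus $d_{TV}(P_1,P_2)\le\alpha$ can be tested by comparing $(1-\alpha)\sqrt{n_*}\hat D_\alpha$ with the classical Kolmogorov quantile. The asymptotic level is controlled uniformly over the laws and simultaneously for all $\alpha$. For a single $\alpha>0$ the test may be conservative.

\section{The exact rate under overtrimming}\label{sec6}

Let the $P_i$ be continuous laws on the line. Put $\bar P=\sum_i\lambda_iP_i$ and $f_i=dP_i/d\bar P$. Hypothesis (\ref{null}) is equivalent to $\int\min_iL_if_i\,d\bar P\ge1$. We now determine the size of $\hat D$ when this inequality is strict. The argument follows the subadditive method for random optimization problems \cite{Steele}.

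Set $a_i=L_i/\lambda_i$ and $a^*=\max_ia_i$. For a word $\xi\in\{1,\dots,k\}^N$ and $u\ge0$, let
$$S(\xi,u)=\min_{j\in\{1,\dots,k\}^N}\Big\{\sum_{t=1}^Na_{\xi_t}1_{\{j_t=\xi_t\}}+u\,\#\{t<N:j_t\ne j_{t+1}\}\Big\}.$$
Inserting a letter increases $S$ by an amount between $0$ and $a^*$, since it can be given the label $j_t$ of a neighbour. So changing or moving a letter changes $S$ by at most $a^*$. Let $E_N(\pi,u)$ be the mean of $S$ for $N$ independent letters with law $\pi=(\pi_1,\dots,\pi_k)$.

\begin{Lemma}\label{phi}
The limit $\varphi(\pi,u)=\lim_NE_N(\pi,u)/N$ exists, and $E_N\le N\varphi\le E_N+u$. It is $a^*$-Lipschitz in $\pi$ for the $\ell_1$ norm. As a function of $u$ it is concave and nondecreasing, lies in $[0,u]$, and tends to $\min_ia_i\pi_i$ as $u\to\infty$.
\end{Lemma}

\pf{} Restricting and concatenating labellings gives $E_N+E_{N'}\le E_{N+N'}\le E_N+E_{N'}+u$. Fekete's lemma, applied to $E_N$ and to $E_N+u$, proves the first assertion. The Lipschitz bound follows by coupling the letters. The function $S(\xi,\cdot)$ is a minimum of nondecreasing affine functions, and choosing $j_t\ne\xi_t$ gives $S\le uN$. Constant labellings give $\varphi\le\min_ia_i\pi_i$. They are optimal when $u\ge a^*N$, and then
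$$\varphi\ge E_N/N=\mathbb E\min_i a_i\,\#\{t:\xi_t=i\}/N .$$
The right side tends to $\min_ia_i\pi_i$ as $N\to\infty$. \fin

\begin{Theorem}\label{over}
Assume that $\int\min_iL_if_i\,d\bar P>1$. Let $\pi(x)=(\lambda_if_i(x))_i$ and $\Psi(u)=\int\varphi(\pi(x),u)\,\bar P(dx)$. The equation $\Psi(\kappa)=1$ has a unique solution $\kappa\in(0,\infty)$, and
$$n\hat D\to\kappa\qquad\mbox{almost surely.}$$
\end{Theorem}

\pf{} By Lemma \ref{phi}, $\Psi$ is concave and nondecreasing, $0\le\Psi(u)\le u$, and its limit at infinity exceeds $1$. So $\kappa$ exists, with $\Psi<1$ to its left and $\Psi>1$ to its right.

Almost surely the pooled sample has no ties. Let $\xi_t$ be the index of the sample that contains its $t$-th smallest point. An ordered route assigns a label $j_t$ to that point, and has at least as many switches as $j$ has changes. Every $j$ comes from a route for which these two numbers agree. By Theorem \ref{main}, $n\hat D\le u$ therefore holds exactly when $S(\xi,u)\ge n$, with $S$ computed using $nL_i/n_i$ in place of $a_i$. This replacement changes $S$ by $o(n)$. It thus suffices to prove that $S(\xi,u)/n\to\Psi(u)$ almost surely for each $u$.

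The bounded differences inequality \cite{McD} gives $\Pr(|S-\mathbb ES|>\eta n)\le2\exp(-2\eta^2n/a^{*2})$. By the Borel--Cantelli lemma, we need only treat the mean. Replace the sample sizes by a multinomial vector with parameters $n$ and $(\lambda_i)_i$. This inserts or deletes $o(n)$ letters on average. The data are now $n$ independent points with law $\bar P$, and a point at $x$ carries the letter $i$ with probability $\pi_i(x)$.

Given $\eta>0$, choose a probability vector $\pi'(x)$ that is constant on each interval of a partition of $\Rea$ into $p$ intervals, with $\int|\pi-\pi'|_1\,d\bar P\le\eta$. Drawing the letters from $\pi'$ changes $\mathbb ES$ by at most $a^*\eta n$. Conditionally on the points, the word is then a concatenation of $p$ words with i.i.d.\ letters, of lengths $N_l$ and laws $\pi'_l$. By concatenation and Lemma \ref{phi}, the conditional mean of $S$ is within $2pu$ of $\sum_lN_l\varphi(\pi'_l,u)$. The mean of this sum is $n\int\varphi(\pi',u)\,d\bar P$. Hence $\limsup_n|\mathbb ES/n-\Psi(u)|\le2a^*\eta$, and $\eta$ is arbitrary. \fin

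It is essential that all the laws are trimmed. For a sample from a continuous $P_0$, the distance $d_K(P_0,R_\alpha(\hat P))$ is at least half the largest $P_0$-probability of a gap between observations, which has order $(\log n)/n$.

For two samples of equal size the constant comes from the stationary law of a queue with a finite buffer. Let $\sigma_K(p,q)=\sum_{j=0}^Kp^jq^{K-j}$ and $\sigma_{-1}=0$. Define
$$\Theta(K)=\int f_1f_2\,\frac{\sigma_{K-1}(f_1,f_2)}{\sigma_K(f_1,f_2)}\,d\bar P,\qquad K=0,1,2,\dots,$$
and extend $\Theta$ to $[0,\infty)$ by linear interpolation. The value $\Theta(1)$ is the integral familiar from the runs test \cite{HP}.

\begin{Corollary}
Let $P_1,P_2$ be continuous, $n_1=n_2=N$ and $d_{TV}(P_1,P_2)<\alpha<1$. Then, almost surely,
$$N\,d_K(R_\alpha(\hat P_1),R_\alpha(\hat P_2))\to\frac{\Theta^{-1}(1-\alpha)}{2(1-\alpha)} .$$
If $P_1=P_2$ and $1/\alpha$ is an integer, the limit is $1/(2\alpha)$.
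\end{Corollary}

\pf{} Theorem \ref{over} applies, with $a_1=a_2=a=2/(1-\alpha)$. Fix $u$ and put $K=2u/a$. Let $S_t(j)$ be the least cost of the first $t$ letters when the labelling is preceded by $1$ and followed by $j$, counting these two possible changes. Then $S_0(1)=0$, $S_0(2)=u$ and $|S_t(1)-S_t(2)|\le u$. Also, $S_t(1)$ is within $2u$ of the value of $S$ for those letters. If $\xi_t=i$ and $j\ne i$, then
$$S_t(j)=S_{t-1}(j),\qquad S_t(i)=(S_{t-1}(i)+a)\wedge(S_{t-1}(j)+u).$$
So $q_t=(S_t(1)-S_t(2)+u)/a$ starts at $0$. It moves to $(q_{t-1}+1)\wedge K$ if $\xi_t=1$, and to $(q_{t-1}-1)\vee0$ if $\xi_t=2$. Moreover,
\begin{equation}\label{queue}
S_t(1)=a\sum_{s\le t:\ \xi_s=1}(q_s-q_{s-1}).
\end{equation}
For integer $K$ and $\pi_1\pi_2>0$, this chain has stationary probabilities $\pi_1^j\pi_2^{K-j}/\sigma_K(\pi)$, $0\le j\le K$. The ergodic theorem gives
$$\varphi(\pi,u)=a\pi_1\Big(1-\frac{\pi_1^K}{\sigma_K(\pi)}\Big)=a\pi_1\pi_2\frac{\sigma_{K-1}(\pi)}{\sigma_K(\pi)} .$$
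Both sides vanish if $\pi_1\pi_2=0$.

Now let $K=K_0+\theta$, with $K_0$ an integer and $0<\theta<1$. Run the chains with barriers $K_0$, $K$ and $K_0+1$ on the same word. By induction,
$$q_t^{K_0+1}-q_t^{K_0}\in\{0,1\},\qquad q_t^K=(1-\theta)q_t^{K_0}+\theta q_t^{K_0+1}.$$
Indeed, when $q^{K_0}$ makes a unit step so do the other two, and when it is blocked all three end at their corresponding barriers. By (\ref{queue}), $\varphi$ is linear between consecutive integer values of $K$.

Since $\pi(x)=(f_1(x),f_2(x))/2$, we obtain $\Psi(u)=\Theta((1-\alpha)u)/(1-\alpha)$. Hence $\kappa=\Theta^{-1}(1-\alpha)/(1-\alpha)$, and $n=2N$ gives the stated limit. If $P_1=P_2$, then $\Theta(K)=K/(K+1)$ at the integers, which equals $1-\alpha$ at $K=1/\alpha-1$. \fin

\end{document}
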